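\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title[Consistency in first-order GLARMA models]{An elementary proof of consistency in first-order Poisson GLARMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the consistency theorem of L\'evy-Leduc, Ouadah and Sansonnet for the moving average coefficient of a first-order Poisson GLARMA model. We group the observations according to the counts seen since the last zero. A single chi-square statistic then controls the likelihood at all parameter values, and its expectation is $o(n)$. The proof uses only conditioning, Markov's inequality and $\log(1+x)\leq x$. It needs no ergodic theory, limiting likelihood or equicontinuity. It also shows that the assumptions of a stationary start and of a compact parameter set avoiding $0$ can be dropped.
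\end{abstract}

\maketitle

\section{Introduction}

Time series of counts, such as hospital admissions or numbers of trades, are often described by observation-driven models in the sense of \cite{cox}, where the conditional mean is computed recursively from the past observations. The Generalized Linear Autoregressive Moving Average (GLARMA) models studied by \cite{dds03,dds05} are of this type.

We consider the first-order Poisson GLARMA model without covariates. The counts $(Y_t)_{t\geq1}$ are adapted to a filtration $(\F_t)_{t\geq0}$, the initial state $W_1^\star$ is a real $\F_0$-measurable random variable and, for $t\geq1$,
\begin{equation}\label{eq:model}
Y_t\,|\,\F_{t-1}\sim\mathcal{P}(\mu_t^\star),\qquad
\mu_t^\star=\exp(W_t^\star),\qquad
W_{t+1}^\star=\beta^\star+\gamma^\star\left(Y_t/\mu_t^\star-1\right).
\end{equation}
Here $\mathcal{P}(\mu)$ is the Poisson law of mean $\mu$. The intercept $\beta^\star$ is known and $\gamma^\star$ is to be estimated.

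The ergodicity of $(W_t^\star)$ was established by \cite{dds03}, and ingredients of a central limit theorem for the maximum likelihood estimator were given by \cite{dds05}. The consistency of this estimator is Theorem~1 of \cite{los}, which reappears with the same scheme of proof in \cite{glos}. That scheme derives ergodicity from Doeblin's condition, identifies a limit of the normalized log-likelihood, maximizes this limit, and obtains uniform convergence from stochastic equicontinuity. We know of no other proof of the full statement. Its last step infers the integrability of a Lipschitz envelope from stationarity and ergodicity, which do not imply it. In fact the proposed limit need not be finite, see Section~\ref{sec:remark}.

General consistency theorems for observation-driven models are given by \cite{davisliu}, \cite{ddm} and \cite{bgkw}. They rely on the ergodic theorem and on stability conditions for the recursion, typically of contraction type. Negative coefficients are an obstacle to such conditions in (\ref{eq:model}): the state is then unbounded from below, and $w\mapsto y\mathrm{e}^{-w}$ is not Lipschitz on a left half-line when $y\geq1$.

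Our aim is a complete proof which avoids these tools. A zero count resets the recursion, so that, whatever the parameter, the fitted mean depends only on the counts observed since the last zero. Following \cite{rissanen}, we call this string of counts the context. We bound the likelihood from above by allowing each context its own free mean. Since most observations fall into finitely many contexts, this freedom costs only $o(n)$. The dependence of the mean on the parameter is then needed only just after a zero, where it is explicit.

The ingredients have known origins. The reset at zero and the two-step lower bound on its probability underlie the Doeblin condition in Proposition~2 of \cite{dds03}. Proving consistency cell by cell on a countable set, without compactness, goes back to the work of \cite{rao} on independent observations. Passing to square roots in the likelihood ratio is the usual Hellinger device, see \cite{vdg}. The recursion in Section~\ref{sec:proof2} is that of \cite{laiwei} for least squares, in the easy case of indicator regressors. Our contribution is to combine them for Model (\ref{eq:model}). No result of these papers is assumed.

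Section~\ref{sec:inference} defines the estimator and states the theorem and three supporting propositions. Section~\ref{sec:proofs} contains their proofs.

\section{Statistical inference}\label{sec:inference}

\subsection{Estimation procedure}

For $\gamma\in\mathbb{R}$, define
\begin{equation}\label{eq:filter}
W_1(\gamma)=\beta^\star,\qquad
W_{t+1}(\gamma)=\beta^\star+\gamma\left(Y_t\,\mathrm{e}^{-W_t(\gamma)}-1\right),\quad t\geq1.
\end{equation}
The log-likelihood criterion and its counterpart built from the true states are
\[
L_n(\gamma)=\sum_{t=1}^n\left(Y_tW_t(\gamma)-\mathrm{e}^{W_t(\gamma)}\right),\qquad
L_n^\star=\sum_{t=1}^n\left(Y_tW_t^\star-\mathrm{e}^{W_t^\star}\right).
\]
Note that $L_n(\gamma^\star)$ may differ from $L_n^\star$, because $W_1^\star$ need not equal $\beta^\star$. The estimator of \cite{los}, who write $\beta_0^\star$ and $\gamma_1^\star$ for $\beta^\star$ and $\gamma^\star$, maximizes the continuous function $L_n$ over a compact set $\Gamma$ containing $\gamma^\star$.

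\subsection{Consistency results}

\begin{theo}\label{theo}
Let $(Y_t)$ follow Model (\ref{eq:model}), with any $\beta^\star,\gamma^\star\in\mathbb{R}$ and any law for $W_1^\star$. Let $\widehat\gamma_n$ be real random variables such that $L_n(\widehat\gamma_n)\geq L_n(\gamma^\star)$, for instance maximizers of $L_n$ over a set $\Gamma$ containing $\gamma^\star$. Then $\widehat\gamma_n\to\gamma^\star$ in probability as $n\to\infty$.
\end{theo}

Theorem~1 of \cite{los} is the case where $\Gamma$ is compact, $0\notin\Gamma$ and $W_1^\star$ has the stationary law.

For $t\geq1$, let $s_t$ be the last time $s\in\{1,\dots,t-1\}$ with $Y_s=0$, and let $s_t=1$ if there is none. The \emph{context} at time $t$ is the $\F_{t-1}$-measurable word
\[
C_t=(Y_{s_t},\dots,Y_{t-1}),
\]
of length $t-s_t$. For example, the counts $3,0,2,1$ give $C_2=(3)$, $C_3=(0)$, $C_4=(0,2)$ and $C_5=(0,2,1)$, while $C_1$ is always empty. We group the Pearson residuals $\varepsilon_t=(Y_t-\mu_t^\star)/\sqrt{\mu_t^\star}$ by context and form the corresponding chi-square statistic $Q_n$:
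\[
N_n(c)=\sum_{t=1}^n\mathbf{1}_{\{C_t=c\}},\qquad
M_n(c)=\sum_{t=1}^n\varepsilon_t\mathbf{1}_{\{C_t=c\}},\qquad
Q_n=\sum_{c\,:\,N_n(c)\geq1}\frac{M_n(c)^2}{N_n(c)}.
\]

The theorem follows from three facts: the contexts are tight, $Q_n$ is therefore small, and $Q_n$ controls the whole likelihood.

\begin{prop}\label{prop1}
Almost surely, $Y_t=0$ for some $t\geq1$. Moreover, for every $\eta>0$ there is a finite set $A$ of words such that $\PP(C_t\notin A)\leq\eta$ for all $t\geq1$.
\end{prop}

\begin{prop}\label{prop2}
$\E[Q_n]/n\to0$ as $n\to\infty$.
\end{prop}

\begin{prop}\label{prop3}
Let $d_t(\gamma)=\mathrm{e}^{W_t(\gamma)/2}-\mathrm{e}^{W_t^\star/2}$. On every sample path and for all $\gamma\in\mathbb{R}$,
\[
L_n(\gamma)-L_n^\star\leq 2Q_n-\frac12\sum_{t=1}^n d_t(\gamma)^2.
\]
\end{prop}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop1}}

For $x\geq1$, put $b(x)=\exp(\beta^\star+|\gamma^\star|x)$. By (\ref{eq:model}), $Y_t/\mu_t^\star\leq x$ implies $\mu_{t+1}^\star\leq b(x)$. Since $Y_t/\mu_t^\star$ has conditional mean $1$, Markov's inequality gives
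\[
\PP\left(\mu_{t+1}^\star>b(x)\,|\,\F_{t-1}\right)\leq 1/x,\qquad t\geq1.
\]
This has two consequences. First, taking $x=2$,
\[
\PP(Y_{t+1}=0\,|\,\F_{t-1})=\E\left[\mathrm{e}^{-\mu_{t+1}^\star}\,|\,\F_{t-1}\right]\geq a:=\tfrac12\,\mathrm{e}^{-b(2)}>0.
\]
By conditioning two steps at a time, any $2k$ consecutive counts are all nonzero with probability at most $(1-a)^k$. In particular a zero occurs almost surely. Second, by Markov's inequality again, $\PP(Y_{t+1}>m)\leq 1/x+b(x)/m$ for all $t,x,m\geq1$. As $Y_1$ is finite, it follows that $\sup_{s\geq1}\PP(Y_s>m)\to0$ when $m\to\infty$.

Let $A$ be the set of words of length at most $2k$ with letters in $\{0,\dots,m\}$. If $C_t\notin A$, then either $t$ is immediately preceded by $2k$ nonzero counts, or one of the last $\min(2k,t-1)$ counts exceeds $m$. Hence
\[
\PP(C_t\notin A)\leq(1-a)^k+2k\sup_{s\geq1}\PP(Y_s>m),
\]
which is at most $\eta$ if we choose first $k$ and then $m$ large enough. \qed

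\subsection{Proof of Proposition \ref{prop2}}\label{sec:proof2}

From $Q_{t-1}$ to $Q_t$, only the term indexed by $c=C_t$ changes. Write $N=N_t(C_t)$ and $M=M_{t-1}(C_t)$, which are both $\F_{t-1}$-measurable. Given $\F_{t-1}$, the residual $\varepsilon_t$ has mean $0$ and variance $1$, so the new term $(M+\varepsilon_t)^2/N$ has conditional mean $(M^2+1)/N$. If $N\geq2$, it replaces $M^2/(N-1)\geq M^2/N$. If $N=1$, there is no old term and $M=0$. In both cases,
\[
\E[Q_t\,|\,\F_{t-1}]\leq Q_{t-1}+\frac1{N_t(C_t)},
\]
with $Q_0=0$. At the successive visits to a given context, $N_t(C_t)$ takes the values $1,2,3,\dots$ Therefore, with $\eta$ and $A$ as in Proposition~\ref{prop1},
\[
\E[Q_n]\leq\E\left[\sum_{t=1}^n\frac1{N_t(C_t)}\right]
\leq|A|\sum_{j=1}^n\frac1j+\sum_{t=1}^n\PP(C_t\notin A)\leq|A|(1+\log n)+\eta n.
\]
Since $\eta$ is arbitrary, the result follows. \qed

\subsection{Proof of Proposition \ref{prop3}}

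Write $d_t=d_t(\gamma)$ and $u_t=\sqrt{\mu_t^\star}$, so that $\mathrm{e}^{W_t(\gamma)/2}=u_t+d_t$. By $\log(1+x)\leq x$,
\begin{equation}\label{eq:basic}
L_n(\gamma)-L_n^\star=\sum_{t=1}^n\left(2Y_t\log\left(1+\frac{d_t}{u_t}\right)-2u_td_t-d_t^2\right)
\leq\sum_{t=1}^n\left(2\varepsilon_td_t-d_t^2\right).
\end{equation}

Two times with the same context have the same value of $d_t$. Indeed, if $Y_s=0$, then
\begin{equation}\label{eq:reset}
W_{s+1}(\gamma)=\beta^\star-\gamma\qquad\text{and}\qquad W_{s+1}^\star=\beta^\star-\gamma^\star.
\end{equation}
Thus, if $C_t$ begins with $0$, its remaining letters determine $W_t^\star$ and $W_t(\gamma)$ through (\ref{eq:model}) and (\ref{eq:filter}). Otherwise $C_t$ is the whole past $(Y_1,\dots,Y_{t-1})$ and contains no zero, so it is the context of no other time.

Let $c$ be a context with $N_n(c)\geq1$, and let $d$ be the corresponding value of $d_t$. Maximizing a quadratic in $d$ gives
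\[
\sum_{t\leq n\,:\,C_t=c}\left(2\varepsilon_td_t-\tfrac12d_t^2\right)=2M_n(c)\,d-\tfrac12N_n(c)\,d^2\leq\frac{2M_n(c)^2}{N_n(c)}.
\]
We conclude by summing over $c$ and using (\ref{eq:basic}). \qed

\subsection{Proof of Theorem \ref{theo}}

Let $K_n$ be the number of zeros among $Y_1,\dots,Y_{n-1}$. By (\ref{eq:reset}), at each of the $K_n$ times $t\leq n$ which directly follow a zero, $d_t(\widehat\gamma_n)^2$ equals
\[
\Delta_n:=\mathrm{e}^{\beta^\star}\left(\mathrm{e}^{-\widehat\gamma_n/2}-\mathrm{e}^{-\gamma^\star/2}\right)^2.
\]
Since $L_n(\widehat\gamma_n)\geq L_n(\gamma^\star)$, Proposition~\ref{prop3} yields
\[
0\leq K_n\Delta_n\leq4Q_n+2\left(L_n^\star-L_n(\gamma^\star)\right).
\]
By (\ref{eq:reset}), $W_t(\gamma^\star)=W_t^\star$ at all times after the first zero, which exists almost surely by Proposition~\ref{prop1}. So $L_n^\star-L_n(\gamma^\star)$ is eventually constant in $n$, and Proposition~\ref{prop2} shows that $K_n\Delta_n/n\to0$ in probability.

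It remains to bound $K_n$ from below. Take $\eta$ and $A$ as in Proposition~\ref{prop1}, and let $\ell$ be a positive integer exceeding the length of every word of $A$. If $t\leq n$ and $C_t\in A$, then $s_t\leq t<s_t+\ell$, where $s_t$ is either $1$ or the position of one of the $K_n$ zeros. Hence there are at most $\ell(K_n+1)$ such times $t$. By Markov's inequality applied to the number of $t\leq n$ with $C_t\notin A$, there are at least $n/2$ of them with probability at least $1-2\eta$. On this event, $K_n\geq n/(4\ell)$ as soon as $n\geq4\ell$. For every $\delta>0$ we thus have
\[
\limsup_{n\to\infty}\PP(\Delta_n>\delta)\leq2\eta+\limsup_{n\to\infty}\PP\left(\frac{K_n\Delta_n}{n}>\frac{\delta}{4\ell}\right)=2\eta.
\]
As $\eta$ is arbitrary, $\mathrm{e}^{-\widehat\gamma_n/2}\to\mathrm{e}^{-\gamma^\star/2}$ in probability. Taking logarithms completes the proof. \qed

\subsection{A remark on uniform convergence}\label{sec:remark}

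This remark is not part of the proof. It explains why we bound the likelihood from above only. Proposition~3 of \cite{los} asserts that, under the stationary law, $\sup_{\gamma\in\Gamma}|L_n(\gamma)/n-\mathcal{L}(\gamma)|\to0$ in probability, where $\mathcal{L}(\gamma)=\E[Y_3W_3(\gamma)-\mathrm{e}^{W_3(\gamma)}]$.

Take $\Gamma=\{\gamma,\gamma^\star\}$ with $\gamma<0<\gamma^\star$, as their assumptions allow. Put $\kappa=\mathrm{e}^{\beta^\star-\gamma^\star}$ and $\lambda=|\gamma|\mathrm{e}^{-\beta^\star}$. Then
\[
\mu_{t+1}^\star=\kappa\,\mathrm{e}^{\gamma^\star Y_t/\mu_t^\star}\geq\kappa,\qquad
W_3(\gamma)=\beta^\star-\gamma-|\gamma|\,\mathrm{e}^{\gamma-\beta^\star}\,Y_2\,\mathrm{e}^{\lambda Y_1}.
\]
By stationarity,
\[
\E\left[\mathrm{e}^{\lambda Y_1}\right]=\E\left[\mathrm{e}^{\lambda Y_2}\right]
=\E\left[\exp\left((\mathrm{e}^\lambda-1)\,\kappa\,\mathrm{e}^{\gamma^\star Y_1/\mu_1^\star}\right)\right]=\infty,
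\]
because $Y_1$ is Poisson given $\F_0$ and a double exponential of $y$ outgrows $y!$. Hence $\E[Y_2\mathrm{e}^{\lambda Y_1}]\geq\kappa\,\E[\mathrm{e}^{\lambda Y_1}]=\infty$, and the negative part of $W_3(\gamma)$ satisfies $\E[Y_3W_3(\gamma)^-]\geq\kappa\,\E[W_3(\gamma)^-]=\infty$. So $\mathcal{L}(\gamma)$ is not finite, and the uniform convergence fails as stated. The consistency theorem itself holds in this case too, by Theorem~\ref{theo}.

\end{document}
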